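# Sharp Error Rates and Convergence of the Risk-Aversion Expansion for a Stochastic Control Problem on Path Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expansion, in the risk-aversion parameter $\gamma$, of the value of an entropy-penalized control problem for a diffusion with noise level $\varepsilon$. For every order $m\ge2$ and every regularity $s\ge0$, we bound the truncation error uniformly in $\gamma>0$ and $\varepsilon\in(0,1]$. The bound is at most a constant times $\gamma^m\varepsilon^{\min\{(m+1)s,\,m+s,\,2m\}}$. Apart from integrability conditions, we only assume Taylor expansions of the coefficients and the payoff at the zero-noise path, so the model may be path-dependent and degenerate. If the coefficients are sufficiently smooth at that path and the noise does not vanish along it, our bound is the exact order of the worst-case error over $C^s$ payoffs, for all $\gamma$ and all small $\varepsilon$. For data analytic near that path, and under an exponential moment condition, the full series converges for $\gamma$ up to a constant times $\varepsilon^{-2}$. This order is optimal.

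**Keywords:** stochastic control; relative entropy; asymptotic expansion; cumulants; Wiener chaos; indifference pricing

## 1. Introduction

Many questions in probability, physics and finance lead to a control problem in which the drift of a small noise diffusion is changed at an entropic cost:

$$
\begin{cases}
\displaystyle\inf_h E\Big[\frac12\int_0^T|h_t|^2dt+f(X^h)\Big],\\[2mm]
dX^h(t)=b(t,X^h)\,dt+\varepsilon\sigma(t,X^h)\,[dW_t+\sqrt\gamma\,h_t\,dt],\quad X^h(0)=x\in\mathbb R^N.
\end{cases}\tag{1}
$$

For Lipschitz coefficients and bounded $f$, the formula of Boué and Dupuis [1] identifies the value of (1) with the free energy $V(\gamma;F)$ of the uncontrolled payoff $F=f(X^0)$. Writing $\kappa_k$ for the $k$-th cumulant, we set

$$
V(\gamma;F)=-\frac1\gamma\log E[e^{-\gamma F}],\qquad
V_m(\gamma;F)=\sum_{k=0}^{m-1}\frac{(-\gamma)^k}{(k+1)!}\kappa_{k+1}(F),\qquad
\mathcal E_m=V-V_m.\tag{2}
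$$

The free energy occurs in risk-sensitive control [2], in rare event simulation [3], and as an exponential utility indifference price.

The mean-variance approximation $V_2=E[F]-\frac\gamma2\mathrm{Var}[F]$ was developed for indifference pricing in [4–7]. The work closest to ours is that of Kannari, Naito and Yamada [8]. For a smooth, uniformly elliptic Markov diffusion and a function of its terminal value, their Theorem 1 states that $\mathcal E_2$ is $O(\gamma^2)$, $O(\gamma^2\varepsilon^3)$ or $O(\gamma^2\varepsilon^4)$ when the payoff is bounded measurable, Lipschitz or $C_b^2$, respectively.

Higher-order terms in $\gamma$ were used for basis risk in [9]. Kramkov and Pulido [10] proved convergence of such series for quadratic backward equations, with a radius inversely proportional to a BMO norm. That radius is $O(\varepsilon^{-1})$ when the variance has order $\varepsilon^2$. The order $\varepsilon^{2k-2}$ of a fixed cumulant $\kappa_k$ is classical for smooth statistics [11], and Kurisaki [12] proved the corresponding cancellation for the conditional cumulants of smooth small noise diffusions. At the scale $\gamma=\varepsilon^{-2}$, Laplace's method on Wiener space applies to smooth data [13,14]; see [15] for option prices at moderate deviation scales. For high-dimensional Laplace integrals, sharp remainder bounds under local Taylor assumptions are given in [16]. To our knowledge, these works determine neither the joint dependence of $\mathcal E_m$ on $\gamma$, $\varepsilon$ and the regularity of $f$, nor the order of the radius of convergence.

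This paper answers both questions. Theorem 1 bounds $\mathcal E_m$ for every $m\ge2$, every real regularity $s\ge0$ and all $\gamma>0$, under integrability conditions. Regularity is needed only at the zero-noise path, and neither ellipticity nor the Markov property is used. For sufficiently smooth coefficients, nonvanishing noise and small $\varepsilon$, we prove a matching worst-case lower bound. The three rates of [8] correspond to $m=2$ and $s=0,1,2$. Theorem 2 shows that for locally analytic data with an exponential moment the series converges on a disc of radius $c\varepsilon^{-2}$. The proofs build on the stochastic Taylor expansion [13] and on the iterated integration by parts that Nourdin and Peccati [17] used to compute cumulants.

Section 2 contains the setting, the results and their proofs. Section 3 applies them to three pricing models, and Section 4 concludes.

## 2. Asymptotic Expansion of Stochastic Control Problems to All Orders

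Let $\mathcal C=C([0,T];\mathbb R^N)$ and $|y|_t^*=\sup_{v\le t}|y(v)|$. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions, and write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. For $g:\mathbb R\to\mathbb R$ and $s=n+\alpha$, with $n\ge0$ an integer and $0<\alpha\le1$, let $\|g\|_{C^s}$ be $\sum_{k\le n}\|g^{(k)}\|_\infty$ plus the $\alpha$-Hölder constant of $g^{(n)}$. For $s=0$ we use the supremum norm on Borel functions.

We recall some facts of Gaussian analysis from [18, Chapter 2]. The multiple Wiener integral of a symmetric kernel satisfies $\|I_i(h)\|_2=\sqrt{i!}\,\|h\|$. Let $\mathcal P_j$ be the sum of the chaoses of order at most $j$. It is closed in $L^2$, we have $\mathcal P_i\mathcal P_j\subset\mathcal P_{i+j}$, and Itô integration raises the order by at most one. Hypercontractivity and the Burkholder–Davis–Gundy inequality in the form of [19] give, for $p\ge2$, $U\in\mathcal P_j$ and a continuous local martingale $\mathsf M$ starting at zero,

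$$
\|U\|_p\le p^{j/2}\|U\|_2,\qquad \big\||\mathsf M|_T^*\big\|_p\le C\sqrt p\,\big\|\langle \mathsf M\rangle_T^{1/2}\big\|_p.\tag{3}
$$

Let $D$ be the Malliavin derivative, $L$ the Ornstein–Uhlenbeck generator, and $\Gamma(U,U')=\langle DU,-DL^{-1}U'\rangle$. If $U,U'\in\bigcup_j\mathcal P_j$ and $g$ is $C^1$ with bounded derivative, then

$$
E[U'g(U)]=E[U']\,E[g(U)]+E[g'(U)\Gamma(U,U')].\tag{4}
$$

The bilinear map $\Gamma$ vanishes if either argument is constant. For $i,j\ge1$, the product formula gives

$$
\Gamma(I_j(h),I_i(h'))=j\sum_{l=0}^{(i\wedge j)-1}l!\binom{j-1}{l}\binom{i-1}{l}I_{i+j-2-2l}(h\,\widetilde\otimes_{l+1}h'),\tag{5}
$$

where $\|h\,\widetilde\otimes_{l+1}h'\|\le\|h\|\|h'\|$. We also use the elementary fact that $\|U\|_p\le A\sqrt p$ for all $p\ge2$ implies $E[e^{cU^2/A^2}]\le2$, and hence $E[e^{\gamma|U|}]\le2e^{C\gamma^2A^2}$.

Let $b$ and $\sigma$ be Borel, nonanticipative maps on $[0,T]\times\mathcal C$ with values in $\mathbb R^N$ and $\mathbb R^{N\times d}$. For $\varepsilon\in(0,1]$, let $X$ be any continuous adapted solution of the stochastic differential equation

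$$
X(t)=x+\int_0^tb(v,X)\,dv+\varepsilon\int_0^t\sigma(v,X)\,dW_v.\tag{6}
$$

Let $\varphi\in\mathcal C$ solve (6) with $\varepsilon=0$. Let $f:\mathcal C\to\mathbb R$ be Borel and $F=f(X)$. Adding a constant to $f$ does not change $\mathcal E_m$, so we normalize $f(\varphi)=0$.

We measure regularity at the single point $\varphi$, in the manner of Calderón and Zygmund [20]. Fix $M\ge1$ and put $r=1/(4M)$. A map $g$ on $\mathcal C$ belongs to $\mathcal T_t^s$ if $|g(\varphi)|\le M$ and there are $k$-linear maps $g_k$, $1\le k<s$, such that

$$
\begin{gathered}
|g_k(y_1,\dots,y_k)|\le M^{k+1}\prod_{i=1}^k|y_i|_t^*,\\
\Big|g(\varphi+y)-g(\varphi)-\sum_{1\le k<s}g_k(y,\dots,y)\Big|\le M(|y|_t^*)^s\qquad\text{whenever }|y|_t^*\le r.
\end{gathered}\tag{7}
$$

For $s=0$ this means boundedness near $\varphi$. The analytic class $\mathcal T_t^\omega$ is defined by requiring $|g(\varphi)|\le M$, the first bound for all $k\ge1$, and $g(\varphi+y)=g(\varphi)+\sum_{k\ge1}g_k(y,\dots,y)$ for $|y|_t^*\le r$. Up to enlarging $M$, these classes decrease as $s$ increases. Our assumptions are the following.

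- **(A$_s$)** For every $t$, $b(t,\cdot)\in\mathcal T_t^{s\vee1}$ and $\sigma(t,\cdot)\in\mathcal T_t^{(s-1)^+}$, with multilinear maps that are measurable in $t$. In **(A$_\omega$)**, both classes are replaced by $\mathcal T_t^\omega$.
- **(B$_m$)** $\|F\|_{m+2}\le M$, and $\log E[e^{-\gamma F}]\le M(\gamma+\gamma^2\varepsilon^2)$ for all $\gamma>0$.

Finally, with the first minimum taken over real $q$, define

$$
\mathcal R_{m,s}(\gamma,\varepsilon)=\min_{m-1\le q\le m}\gamma^q\varepsilon^{\rho(q,s)},\qquad \rho(q,s)=\min\{(q+1)s,\ q+s,\ 2q\}.\tag{8}
$$

We can now state the two main results.

**Theorem 1.** *Let $m\ge2$ be an integer and let $s\ge0$.*

*(i) Assume (A$_s$), (B$_m$) and $f\in\mathcal T_T^s$. There is $C$, depending only on $m,s,M,T,N,d$, such that for all $\gamma>0$*

$$
|\mathcal E_m(\gamma;F)|\le C\,\mathcal R_{m,s}(\gamma,\varepsilon)\le C\gamma^m\varepsilon^{\min\{(m+1)s,\ m+s,\ 2m\}}.\tag{9}
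$$

*(ii) Assume (A$_{m+1}$) and $\int_0^T|\sigma(t,\varphi)|^2dt>0$. There are $t_0\in(0,T]$, a linear form $\ell$ on $\mathbb R^N$ and $c,C,\varepsilon_0>0$ such that, for all $\gamma>0$ and $\varepsilon\le\varepsilon_0$,*

$$
c\,\mathcal R_{m,s}(\gamma,\varepsilon)\le\sup_{\|g\|_{C^s}\le1}\big|\mathcal E_m\big(\gamma;g(\ell(X(t_0)))\big)\big|\le C\,\mathcal R_{m,s}(\gamma,\varepsilon).
$$

**Theorem 2.** *Assume (A$_\omega$), $f\in\mathcal T_T^\omega$ and*

$$
E\big[e^{|F|/(M\varepsilon^2)}\big]\le e^{M/\varepsilon^2}.\tag{10}
$$

*There is $C_*$, depending only on $M,T,N,d$, such that $E[e^{-zF}]\ne0$ for all complex $z$ with $|z|\le1/(C_*\varepsilon^2)$, and $|\kappa_{k+1}(F)|\le C_*(k+1)!\,(C_*\varepsilon^2)^k$ for all $k\ge0$. If $C_*\gamma\varepsilon^2\le1/2$, then*

$$
|\mathcal E_m(\gamma;F)|\le2C_*(C_*\gamma\varepsilon^2)^m\qquad\text{for all }m\ge1.\tag{11}
$$

**Remark 1.** Throughout, put $u=\gamma\varepsilon^{s\wedge1}$ and $\lambda=\gamma\varepsilon^2$. Evaluating the minimum in (8) gives

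$$
\mathcal R_{m,s}=
\begin{cases}
\varepsilon^su^{m-1}\min\{u,1\}&\text{if }0\le s\le m-1,\\
\min\{\varepsilon^su^m,\ \lambda^s,\ \lambda^{m-1}\}&\text{if }m-1<s\le m,\\
\lambda^{m-1}\min\{\lambda,1\}&\text{if }s\ge m.
\end{cases}\tag{12}
$$

In the middle line, the three terms are the minimum for $u\le1$, for $\lambda\le1\le u$ and for $\lambda\ge1$, respectively. Regularity beyond $s=m$ brings no gain. If $s>1$ and $\varepsilon^{-1}\le\gamma\le\varepsilon^{-2}$, no order has a better rate than $m=\lceil s\rceil$.

**Remark 2.** Condition (B$_m$) holds uniformly in $\varepsilon$, for a suitable $M$, in each of these cases:

- (a) $f$ is bounded;
- (b) $b$ and $f$ have at most linear growth, and $\sigma$ is bounded;
- (c) $b$ and $\sigma$ have at most linear growth, and $f$ is bounded below with polynomial growth.

Cases (a) and (c) follow from the usual moment bounds. In case (b), Gronwall's lemma gives $|F|\le C+C\varepsilon|\int\sigma\,dW|_T^*$, and this supremum is sub-Gaussian. Cases (a) and (b) also imply (10).

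Thus (9) with $m=2$ and $s=0,1,2$ gives the rates of [8], without ellipticity, when $\sigma$ is bounded or $f$ is bounded below. Some tail condition is necessary: for geometric Brownian motion and $f(w)=-w(T)$, one has $V=-\infty$.

The proofs use three lemmas. Unless stated otherwise, $c,C>0$ depend only on $M,T,N,d$ and, in the finitely smooth case, on $m,s$.

We first define the stochastic Taylor coefficients $Y_j$, for $1\le j<s$ or, in the analytic case, for all $j\ge1$. For $g$ equal to $b(t,\cdot)$, $\sigma(t,\cdot)$ or $f$, put $g^{[0]}=g(\varphi)$ and

$$
g^{[j]}=\sum_{k=1}^j\ \sum_{\substack{j_1+\dots+j_k=j\\ j_i\ge1}}g_k(Y_{j_1},\dots,Y_{j_k}),\qquad
Y_j(t)=\int_0^tb^{[j]}(v)\,dv+\int_0^t\sigma^{[j-1]}(v)\,dW_v.\tag{13}
$$

The unknown $Y_j$ enters its equation only through $b_1(Y_j)$. Picard iteration therefore solves these equations successively, and the solutions do not depend on $\varepsilon$.

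**Lemma 1.** *The variable $f^{[j]}$ and the components of $Y_j(t)$ belong to $\mathcal P_j$. There is $C_0$, independent of $j$, such that*

$$
\big\||Y_j|_T^*\big\|_{p/j}+\|f^{[j]}\|_{p/j}\le(C_0\sqrt p)^j,\qquad p\ge2j.\tag{14}
$$

**Proof of Lemma 1.** We use Cauchy's method of majorants. Let $a_j=\sup_{p\ge2j}p^{-j/2}\||Y_j|_T^*\|_{p/j}$. For $l=j_1+\dots+j_k$ and $p\ge2l$, Hölder's inequality gives

$$
\Big\|\prod_i|Y_{j_i}|_T^*\Big\|_{p/l}\le p^{l/2}\prod_ia_{j_i}.
$$

Apply Gronwall's lemma pathwise in (13), and apply (3) with exponent $p/j$ to the stochastic integral. With $A(z)=\sum_{i<j}a_iz^i$, we find that $a_j$ is at most the coefficient of $z^j$ in

$$
C_1\frac{M^2A(z)^2+z}{1-MA(z)},
$$

where $C_1$ does not depend on $j$. By the implicit function theorem, the equation $\bar A=C_1(M^2\bar A^2+z)/(1-M\bar A)$ has a holomorphic solution near zero with $\bar A(0)=0$. Its coefficients dominate the $a_j$, by induction. Similarly, $p^{-j/2}\|f^{[j]}\|_{p/j}$ is at most the $j$-th coefficient of $M/(1-M\bar A)$. Cauchy's estimates give (14).

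Next, evaluate a bounded $k$-linear form at continuous processes with values in $\mathcal P_{j_1},\dots,\mathcal P_{j_k}$ whose suprema have all moments. The result lies in $\mathcal P_{j_1+\dots+j_k}$. Indeed, for piecewise linear interpolations it is a finite sum of products, and the general case follows by dominated convergence. By induction on $j$, the Picard iterates for $Y_j$ take values in $\mathcal P_j$. Hence so do $Y_j$ and $f^{[j]}$. □

Let $\Delta=X-\varphi$, $\tau=T\wedge\inf\{t:|\Delta(t)|\ge r\}$ and $B=\{|\Delta|_T^*\ge r\}$. For $t\le\tau$ we have $|b(t,X)-b(t,\varphi)|\le C|\Delta|_t^*$ and $|\sigma(t,X)|\le C$. Gronwall's lemma and (3) yield

$$
\big\||\Delta|_\tau^*\big\|_p\le C\varepsilon\sqrt p\quad(p\ge2),\qquad\mathbb P(B)\le2e^{-c/\varepsilon^2}.\tag{15}
$$

We write $U=\mathcal O_\alpha$ if, for every $A>0$,

$$
\|U\|_p\le C_{A,\alpha}(\varepsilon\sqrt p)^\alpha\qquad\text{for all }p\ge2\text{ with }\varepsilon\sqrt p\le A.
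$$

By Hölder's inequality, $\mathcal O_\alpha\mathcal O_\beta=\mathcal O_{\alpha+\beta}$ and $|\mathcal O_\alpha|^\theta=\mathcal O_{\alpha\theta}$ for $\theta>0$. Also, $\mathcal O_\alpha$ implies $\mathcal O_\beta$ for $\beta\le\alpha$. By (14) and (15), $\varepsilon^j|Y_j|_T^*$ and $\varepsilon^jf^{[j]}$ are $\mathcal O_j$, and $|\Delta|_\tau^*=\mathcal O_1$. Since $1_B\le(|\Delta|_\tau^*/r)^\alpha$, we have $1_B=\mathcal O_\alpha$ for every $\alpha$.

Fix a smooth function $\psi$ with $\psi(y)=y$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2,2]$. Then $|\psi(y)|\le|y|\wedge2$, and $|\psi(y)-y|+|\psi'(y)-1|\le2|y|^\alpha$ for every $\alpha\ge1$.

**Lemma 2.** *Under the assumptions of Theorem 1(i),*

$$
\|F\|_{m+1}\le C\varepsilon^{s\wedge1},\qquad\log E[e^{-\gamma F}]\le C(1+u^2)\quad(\gamma>0).\tag{16}
$$

*If $s>1$, put $P=\sum_{1\le j<s}\varepsilon^jf^{[j]}$ and $\widetilde F=\psi(P)$. Then $\widetilde F$ also satisfies (16), and*

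$$
(F-\widetilde F)1_{B^c}=\mathcal O_s,\qquad\|F-\widetilde F\|_{m+1}\le C\varepsilon^s.\tag{17}
$$

**Proof of Lemma 2.** By (7) and (15), $\|F1_{B^c}\|_p\le C\varepsilon^{s\wedge1}\sqrt p$ for all $p\ge2$. By (B$_m$), (15) and Hölder's inequality, $\|F1_B\|_{m+1}\le Ce^{-c/\varepsilon^2}$ and

$$
E[e^{-\gamma F}1_B]\le2\exp(M\gamma+2M\gamma^2\varepsilon^2-c\varepsilon^{-2})\le2e^{C\gamma^2\varepsilon^2}.
$$

This proves (16) for $F$. Now let $s>1$. Since $P=\mathcal O_1$ and $|\widetilde F|\le|P|\wedge2$, we have $\|\widetilde F\|_p\le C\varepsilon\sqrt p$ for all $p\ge2$. This proves (16) for $\widetilde F$.

Put $S_k=\sum_{j=1}^k\varepsilon^jY_j$. We claim that

$$
|\Delta-S_k|_\tau^*=\mathcal O_{(k+1)\wedge s},\qquad0\le k<s.\tag{18}
$$

The case $k=0$ is (15). Let $1\le k<s$ and suppose that $|\Delta-S_{k-1}|_\tau^*=\mathcal O_k$. Replacing $\Delta$ by $S_{k-1}$ in an $i$-linear term of (7) costs $\mathcal O_{k+i-1}$. Do this for $i\ge2$ in $b$ and for $i\ge1$ in $\sigma$, and collect powers of $\varepsilon$. Uniformly in $t\le\tau$, we obtain

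$$
\begin{aligned}
b(t,X)&=\sum_{j=0}^k\varepsilon^jb^{[j]}(t)+b_1(t)(\Delta-S_k)+\mathcal O_{(k+1)\wedge s},\\
\sigma(t,X)&=\sum_{j=0}^{k-1}\varepsilon^j\sigma^{[j]}(t)+\mathcal O_{k\wedge(s-1)}.
\end{aligned}
$$

By (3), the operation $\varepsilon\int_0^{\cdot\wedge\tau}(\cdot)\,dW$ raises the index of the last remainder by one. Subtracting the equation of $S_k$ from that of $\Delta$ and applying Gronwall's lemma proves (18).

Take the largest integer $k<s$ in (18) and use (7) for $f$. This gives $(F-P)1_{B^c}=\mathcal O_s$. Also $|P-\widetilde F|\le2|P|^s=\mathcal O_s$. Since $\|(F-\widetilde F)1_B\|_{m+1}\le Ce^{-c/\varepsilon^2}$, (17) follows. □

**Lemma 3.** *Put $K_G(v)=-\log E[e^{-vG}]$. Suppose that $\|G\|_{m+1}\le A$ and $E[e^{-4G}]\le A$, and that the same holds for $G'$. Then, with $C=C(A,m)$ and norms taken on $[0,1]$,*

$$
\|K_G\|_{C^{m+1}}\le C,\qquad\|K_G-K_{G'}\|_{C^{m+1}}\le C\|G-G'\|_{m+1},\qquad
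\Big\|v\mapsto\frac{E[\Xi e^{-vG}]}{E[e^{-vG}]}\Big\|_{C^m}\le C\|\Xi\|_{m+1}.
$$

**Proof of Lemma 3.** The function $w(y)=1+|y|^m+e^{-2y}$ is convex, and $\|w(G)\|_{(m+1)/m}\le C$. For $0\le v\le1$, we have $|y^je^{-vy}|\le Cw(y)$ if $j\le m$, and $|\partial_y(y^je^{-vy})|\le Cw(y)$ if $j\le m+1$. For $y\ge0$, the second bound uses $vye^{-vy}\le1$. The mean value theorem and Hölder's inequality give

$$
|E[G^je^{-vG}]-E[G'^je^{-vG'}]|\le C\|G-G'\|_{m+1}\quad(j\le m+1),
$$

and $|E[\Xi G^je^{-vG}]|\le C\|\Xi\|_{m+1}$ for $j\le m$. The moments $E[G^je^{-vG}]$, $j\le m+1$, are bounded, and $E[e^{-vG}]\ge e^{-A}$ by Jensen's inequality. The assertions follow from the chain and quotient rules. □

**Proof of Theorem 1(i).** By (12), we may assume $s\le m$. From (16) and Jensen's inequality $V(\gamma;F)\le E[F]$,

$$
|V(\gamma;F)|\le C\varepsilon^{s\wedge1}u\qquad\text{if }u\ge1.\tag{19}
$$

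When $s>1$, the same holds for $\widetilde F$.

*Step 1: the case $s\le1$.* Put $G=F/\varepsilon^s$. Then $\gamma\mathcal E_m$ is the remainder at $u$ of the degree $m$ Taylor polynomial of $K_G$. Lemma 3 gives $|\mathcal E_m|\le C\varepsilon^su^m$ for $u\le1$. For $u\ge1$, (19) and $|\kappa_{k+1}(F)|\le C\varepsilon^{(k+1)s}$ give $|\mathcal E_m|\le C\varepsilon^su^{m-1}$. This is (9). From now on, $1<s\le m$.

*Step 2: an exact identity.* Following [17], put $\Gamma_0=P$ and $\Gamma_k=\Gamma(P,\Gamma_{k-1})$ for $1\le k\le m$. Let $G_{0,i}=f^{[i]}$ for $1\le i<s$, and $G_{0,i}=0$ otherwise. By bilinearity,

$$
\Gamma_k=\varepsilon^{2k}\sum_{i\ge0}\varepsilon^iG_{k,i},\qquad G_{k,i}=\sum_{\substack{j+l=i+2\\ j,l\ge1}}\Gamma(G_{0,j},G_{k-1,l}).\tag{20}
$$

The sums are finite. By (5) and Lemma 1, $G_{k,i}\in\mathcal P_i$ and $\|G_{k,i}\|_2\le C$. Hypercontractivity therefore gives $\Gamma_k=\varepsilon^{2k}\mathcal O_0$.

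Let $\widetilde E_\gamma$ denote expectation under the probability with density proportional to $e^{-\gamma\widetilde F}$. Formula (4) with $g=e^{-\gamma\psi}$ reads

$$
\widetilde E_\gamma[\Gamma_k]=E[\Gamma_k]-\gamma\widetilde E_\gamma[\psi'(P)\Gamma_{k+1}].
$$

Put $\Pi(\gamma)=\sum_{k=0}^{m-1}(-\gamma)^kE[\Gamma_k]/(k+1)$. The derivative of $\gamma V(\gamma;\widetilde F)$ is $\widetilde E_\gamma[\widetilde F]$, so iteration gives

$$
\frac d{d\gamma}\big\{\gamma V(\gamma;\widetilde F)-\gamma\Pi(\gamma)\big\}=\sum_{k=0}^m(-\gamma)^k\widetilde E_\gamma[\Xi_k].\tag{21}
$$

Here $\Xi_0=\psi(P)-P$, $\Xi_k=(\psi'(P)-1)\Gamma_k$ for $1\le k<m$, and $\Xi_m=\psi'(P)\Gamma_m$. By the properties of $\psi$, $\Xi_k=\varepsilon^{2k}\mathcal O_{m-k}$ for $0\le k\le m$.

*Step 3: the range $u\le1$.* Regard the expression in braces in (21) as a function of $u=\gamma\varepsilon$. It vanishes at zero, and its derivative is $\sum_k(-u)^k\varepsilon^{-k-1}\widetilde E_\gamma[\Xi_k]$. Since $\|\Xi_k\|_{m+1}\le C\varepsilon^{m+k}$, Lemma 3 bounds its $C^{m+1}[0,1]$ norm by $C\varepsilon^{m-1}$.

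Apply Lemma 3 again, to $F/\varepsilon$ and $\widetilde F/\varepsilon$, and use (17). The function $\zeta(u)=\gamma\{V(\gamma;F)-\Pi(\gamma)\}$ then satisfies

$$
\zeta(0)=0,\qquad\|\zeta\|_{C^{m+1}[0,1]}\le C\varepsilon^{s-1}.
$$

Its Taylor polynomial of degree $m$ is $\gamma(V_m-\Pi)$, and the remainder is $\gamma\mathcal E_m$. Hence

$$
|\mathcal E_m|\le C\varepsilon^su^m,\qquad|V(\gamma;F)-\Pi(\gamma)|\le C\varepsilon^s\qquad(u\le1),\tag{22}
$$

which proves (9) in this range. The Taylor coefficients of $\zeta$ give

$$
|\kappa_{k+1}(F)-k!\,E[\Gamma_k]|\le C\varepsilon^{k+s},\qquad0\le k<m.\tag{23}
$$

*Step 4: the range $\lambda\le1\le u$.* Let $U$ be $F$ or $\widetilde F$, and let $Q$ have density $\varrho=e^{-\gamma U}/E[e^{-\gamma U}]$. By (16) and Jensen's inequality, $\|\varrho\|_2\le e^{Cu^2}$. Take $p=2u^2$, so that $\varepsilon\sqrt p=\sqrt2\lambda$. Interpolation between $L^1$ and $L^2$ gives $\|\varrho\|_{p/(p-1)}\le\|\varrho\|_2^{2/p}\le C$. Consequently,

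$$
\Xi=\mathcal O_\alpha\quad\Longrightarrow\quad E_Q|\Xi|\le C\lambda^\alpha.\tag{24}
$$

The right-hand side of (21) is thus $O(\lambda^m)$ throughout this range. Integrate it from $1/\varepsilon$ to $\gamma$. The initial value is $O(\varepsilon^{m-1})$ by Step 3, and $\varepsilon^{m-1}/\gamma\le\varepsilon^m\le\lambda^m$. We get $|V(\gamma;\widetilde F)-\Pi(\gamma)|\le C\lambda^m$.

We next compare $F$ and $\widetilde F$. By (24), $Q(B)\le C\lambda^s$, which is at most $1/2$ if $\lambda$ is below a fixed constant. In that case, let $U'$ be the other one of the two variables. Jensen's inequality under $Q(\,\cdot\mid B^c)$ gives

$$
\begin{aligned}
V(\gamma;U')-V(\gamma;U)&\le-\frac1\gamma\log E_Q[e^{-\gamma(U'-U)}1_{B^c}]\\
&\le2E_Q[|U'-U|1_{B^c}]+\frac2\gamma Q(B)\le C\lambda^s,
\end{aligned}
$$

by (17), (24) and $\gamma\ge1$. For the remaining $\lambda\le1$, the same bound follows from (19). Exchanging $U$ and $U'$, we conclude that

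$$
|V(\gamma;F)-\Pi(\gamma)|\le C\lambda^s\qquad(\lambda\le1\le u).\tag{25}
$$

*Step 5: conclusion for $u\ge1$.* If $\lambda\ge1$, then (19) and (20) give $|V|+|\Pi|\le C\lambda^{m-1}$. By (23), $|V_m-\Pi|\le C\varepsilon^su^{m-1}$ for all $u\ge1$. Therefore

$$
|\mathcal E_m|\le
\begin{cases}C\varepsilon^s(u^s+u^{m-1})&\text{if }\lambda\le1\le u,\\ C(\varepsilon^{m-1}+\varepsilon^s)u^{m-1}&\text{if }\lambda\ge1.\end{cases}
$$

By (12), both expressions are at most $C\mathcal R_{m,s}$. □

**Proof of Theorem 1(ii).** The upper bound follows from part (i) with regularity $s\wedge m$. In the proof of the lower bound, constants may depend on the model, and $o(1)$ refers to $\varepsilon\to0$.

The centered Gaussian process $Y_1$ has nonzero quadratic variation. We can therefore choose $t_0$ and $\ell$ so that $Z=\ell(Y_1(t_0))$ is standard normal. Put $U=\psi(\ell(\Delta(t_0)))$. By (15) and (18), $\|U/\varepsilon-Z\|_p\to0$ for every $p<\infty$. All test payoffs below are smooth functions of $U$. They are bounded, so (B$_{m+1}$) holds.

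For $0<\theta\le1$,

$$
\mathcal E_m(\gamma;\theta F)=\theta\,\mathcal E_m(\theta\gamma;F),\qquad\mathcal R_{m,s}(\theta\gamma,\varepsilon)\ge\theta^m\mathcal R_{m,s}(\gamma,\varepsilon).
$$

Hence it suffices to use payoffs whose $C^s$ norms are bounded by some constant. For the same reason, we may omit a fixed number of intervals of $\gamma$ whose endpoints have bounded ratio: any $\gamma$ can be moved outside them by a factor $\theta$ bounded away from zero. Below, "small" and "large" refer to fixed thresholds independent of $\varepsilon$.

*Case 1: $s\le1$.* Choose $\chi\in C_c^\infty(\mathbb R)$ with $\kappa_m(\chi(Z))\ne0$ and $\kappa_{m+1}(\chi(Z))\ne0$. For example, take $\chi=\chi_0(\cdot/\delta)$ with $\chi_0\ge0$ nonzero and $\delta$ small, since then $\kappa_k(\chi(Z))=\delta(2\pi)^{-1/2}\int\chi_0^k+O(\delta^2)$.

Let $G=\chi(U/\varepsilon)$. The payoff $\varepsilon^sG$ has bounded $C^s$ norm, and the cumulants of $G$ converge to those of $\chi(Z)$. Since $G$ is uniformly bounded,

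$$
\varepsilon^{-s}\mathcal E_m(\gamma;\varepsilon^sG)=
\begin{cases}
(-u)^m\kappa_{m+1}(G)/(m+1)!+O(u^{m+1})&\text{if }u\le1,\\
-(-u)^{m-1}\kappa_m(G)/m!+O(u^{m-2})&\text{if }u\ge1.
\end{cases}
$$

This proves the bound for small $u$ and for large $u$.

For the next two cases, let $\alpha>1$ and let $\chi$ be a polynomial or an element of $C_c^\infty(\mathbb R)$. The joint cumulant of $\chi(Z)$ and $k$ copies of $Z$ is the $k$-th derivative at zero of $t\mapsto E[\chi(Z)e^{tZ}]/E[e^{tZ}]=E[\chi(Z+t)]$. Multilinearity of cumulants gives

$$
\kappa_{k+1}\big(U+\varepsilon^\alpha\chi(U/\varepsilon)\big)-\kappa_{k+1}(U)=\varepsilon^{k+\alpha}\big\{(k+1)E[\chi^{(k)}(Z)]+o(1)\big\}.\tag{26}
$$

*Case 2: $1<s<m$ with $u$ small, or $1<s\le m-1$ with $u$ large.* We have $E[\chi^{(k)}(Z)]=E[\chi(Z)H_k(Z)]$, where $H_k$ is the Hermite polynomial. Choose a nonnegative bump $\chi$ far enough to the right that this number is positive for $k=m-1$ and $k=m$. Both $U$ and $F_1=U+\varepsilon^s\chi(U/\varepsilon)$ have bounded $C^s$ norm.

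By (26), one of these two payoffs has $|\kappa_{m+1}|\ge c\varepsilon^{m+s}$. Moreover,

$$
\mathcal E_m=\frac{(-\gamma)^m}{(m+1)!}\kappa_{m+1}+\mathcal E_{m+1},\tag{27}
$$

and $|\mathcal E_{m+1}|\le C\varepsilon^su^{m+1}$ by part (i). This payoff has $|\mathcal E_m|\ge c\varepsilon^su^m$ for small $u$.

For large $u$, use $|V(\gamma;F_1)-V(\gamma;U)|\le\varepsilon^s\|\chi\|_\infty$ and (26) for $k<m$. They give

$$
|\mathcal E_m(\gamma;F_1)-\mathcal E_m(\gamma;U)|\ge\varepsilon^s(cu^{m-1}-Cu^{m-2}).
$$

When $s\le m-1$, one of the two errors therefore has the required size.

*Case 3: $s\ge m$ with $\lambda$ small, or $s>m-1$ with $\lambda$ large.* For each integer $q\ge1$, one of the smooth payoffs $U$ and $U+U^q$ has $|\kappa_{q+1}|\ge c\varepsilon^{2q}$. For $q=1$, this follows from $\mathrm{Var}[U]=\varepsilon^2(1+o(1))$. For $q\ge2$, use (26) with $\alpha=k=q$ and $\chi(y)=y^q$.

Take $q=m$. Since $|\mathcal E_{m+1}|\le C\lambda^{m+1}$, (27) gives $|\mathcal E_m|\ge c\lambda^m$ for small $\lambda$.

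Next take $q=m-1$. The value $V$ is bounded, and (20) and (23) give $\gamma^k|\kappa_{k+1}|\le C\lambda^k$ for $k\le m-2$. Hence $|\mathcal E_m|\ge c\lambda^{m-1}$ for large $\lambda$.

*Case 4: $m-1<s<m$, with $u$ large and $\lambda$ small.* Let $\eta$ be the convolution of the concave function $\min\{y+1/4,0\}$ with an even smooth probability density supported in $[-1/8,1/8]$. Then $\eta(y)\le y+1/4$, $\eta$ vanishes on $[-1/8,\infty)$, and its derivatives of positive order are bounded. Since $s>1$ and $|U|\le2$, the payoff $F_2=U+\lambda^s\eta(U/\lambda)$ has bounded $C^s$ norm.

Part (i) with $m=s=2$ gives

$$
V(\gamma;U)=\lambda\{-\tfrac12+o(1)+O(1/u)+O(\lambda)\}\le-\lambda/3.
$$

Let $Q$ have density proportional to $e^{-\gamma U}$. Concavity of $\gamma\mapsto\gamma V(\gamma;U)$ implies $E_Q[U]\le V(\gamma;U)$. By Jensen's inequality,

$$
V(\gamma;F_2)-V(\gamma;U)\le\lambda^sE_Q[\eta(U/\lambda)]\le-\lambda^s/12.
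$$

On the other hand, $|\eta(y)|\le C|y|^m$, so $\|F_2-U\|_m\le C\lambda^su^{-m}\le C\varepsilon$. By multilinearity, the cumulants of order $k+1\le m$ of the two payoffs differ by at most $C\varepsilon^k\lambda^su^{-m}$. Thus

$$
|V_m(\gamma;F_2)-V_m(\gamma;U)|\le C\lambda^s/u.
$$

For large $u$, one of the two errors is at least $c\lambda^s$.

By (12), the four cases cover all $\gamma>0$, except for at most two intervals whose endpoints have bounded ratio. □

**Remark 3.** The gain from smoothness comes from (20): each application of $\Gamma$ lowers the chaos degree by two, relative to the power of $\varepsilon$. Estimate (24) carries this gain over to the tilted measure for $\gamma$ up to $\varepsilon^{-2}$. For Theorem 2 we must iterate $\Gamma$ infinitely often. As is usual in analytic asymptotics, we truncate at an order proportional to the large parameter, which here is $\varepsilon^{-2}$.

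**Proof of Theorem 2.** Fix a small $\delta>0$, subject to two conditions below. Assume first that $\varepsilon\le\varepsilon_0\le\delta$, and put

$$
n=\lfloor\delta^2\varepsilon^{-2}\rfloor\ge\tfrac12\delta^2\varepsilon^{-2},\qquad S=\sum_{j=1}^n\varepsilon^jY_j,\qquad P=\sum_{j=1}^n\varepsilon^jf^{[j]},\qquad\widetilde F=\psi(P).
$$

*Step 1: an exponentially accurate polynomial approximation.* Let $\theta=1/(8M^2)$. Let $\tau'$ be the minimum of $\tau$ and the first time at which $\varepsilon^j|Y_j|\ge\theta^j$ for some $j\le n$. Put $B'=B\cup\bigcup_{j\le n}\{\varepsilon^j|Y_j|_T^*\ge\theta^j\}$. By Markov's inequality and (14) with $p=2n$,

$$
\mathbb P(\varepsilon^j|Y_j|_T^*\ge\theta^j)\le(C_0\varepsilon\sqrt{2n}/\theta)^{2n}\le e^{-2n},
$$

provided that $\sqrt2C_0\delta\le\theta/e$. Hence $\mathbb P(B')\le Ce^{-c/\varepsilon^2}$.

For $t\le\tau'$ we have $|S|_t^*\le\theta/(1-\theta)\le r$. If $g\in\mathcal T_t^\omega$, the part of total degree $j$ in $\varepsilon$ of the series for $g(\varphi+S)$ is bounded by the coefficient of $z^j$ in

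$$
\sum_{k\ge0}M^{k+1}\Big(\frac{\theta z}{1-\theta z}\Big)^k.
$$

At $z=2$ this sum is at most $2M$, so the parts of degree at least $n$ add up to at most $2M2^{-n}$. The part of degree $j\le n$ is $\varepsilon^jg^{[j]}$. Also, $g(\varphi+\cdot)$ is $2M^2$-Lipschitz on $\{|y|_t^*\le r\}$. For $t\le\tau'$, it follows that

$$
\Big|b(t,X)-\sum_{j=0}^n\varepsilon^jb^{[j]}(t)\Big|+\Big|\sigma(t,X)-\sum_{j=0}^{n-1}\varepsilon^j\sigma^{[j]}(t)\Big|\le C|\Delta-S|_t^*+C2^{-n}.
$$

Doob's inequality and Gronwall's lemma give $\||\Delta-S|_{\tau'}^*\|_2\le C2^{-n}$. Outside $B'$ we have $\tau'=T$, so the same expansion for $f$ yields

$$
\|(F-P)1_{(B')^c}\|_2\le C2^{-n}.\tag{28}
$$

Outside $B'$ we also have $|F|\le C$ and $|P|\le\sum_{k\ge1}M^{k+1}(\theta/(1-\theta))^k\le1$. In particular, $\widetilde F=P$ and $\psi'(P)=1$ there.

*Step 2: a norm in which $\Gamma(P,\cdot)$ is small.* Put $\Lambda=\sqrt{8n}$. For $U=\sum_iI_i(h_i)$ with symmetric kernels, let $\mathcal N_\Lambda(U)=\sum_i\Lambda^i\|h_i\|$.

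By (14), the $i$-th kernel of $f^{[j]}$ has norm at most $(C_0\sqrt{2j})^j/\sqrt{i!}$. The sequence $(4\Lambda)^i/\sqrt{i!}$ at least doubles at each step for $i\le n$, and $j^j\le e^jj!$. Since $\varepsilon\Lambda\le\sqrt8\,\delta$, for $\delta$ small enough we obtain

$$
\mathcal N_{4\Lambda}(P)\le2\sum_{j\ge1}\big(4\sqrt{2e}\,C_0\varepsilon\Lambda\big)^j\le1.
$$

If $i\le n$, then $l!\binom{i-1}{l}\le\Lambda^{2l}$. Hence (5) gives

$$
\mathcal N_\Lambda\big(\Gamma(I_j(h),I_i(h'))\big)\le j2^{j-1}\Lambda^{i+j-2}\|h\|\|h'\|.
$$

Summing, and using $j2^{j-1}\le4^j$, we get

$$
\mathcal N_\Lambda(\Gamma(P,U))\le\Lambda^{-2}\mathcal N_\Lambda(U),\qquad U\in\mathcal P_n.\tag{29}
$$

Define $\bar\Gamma_0=P$ and $\Gamma(P,\bar\Gamma_{k-1})=\bar\Gamma_k+\Theta_k$, where $\bar\Gamma_k$ is the orthogonal projection of the left-hand side onto $\mathcal P_n$. By (29), both $\bar\Gamma_k$ and $\Theta_k$ have $\mathcal N_\Lambda$ norm at most $\Lambda^{-2k}$. Only chaoses of order $i\le2n$ occur, and for these $\sqrt{i!}\le(\Lambda/2)^i$. Therefore

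$$
\|\bar\Gamma_k\|_2\le\Lambda^{-2k},\qquad\|\Theta_k\|_2\le2^{-n}\Lambda^{-2k}.\tag{30}
$$

*Step 3: a zero-free disc.* For complex $|z|\le\Lambda^2/2$, put

$$
\Phi(z)=E[e^{-z\widetilde F}],\qquad J(z)=\sum_{k\ge0}\frac{(-1)^kz^{k+1}}{k+1}E[\bar\Gamma_k].
$$

By (30), $|J(z)|\le2|z|$. Let $\bar\Xi_0=\widetilde F-P$ and $\bar\Xi_k=(\psi'(P)-1)\bar\Gamma_k+\psi'(P)\Theta_k$ for $k\ge1$. Step 1 and (30) give

$$
\|\bar\Xi_k\|_1\le\Lambda^{-2k}\big(\mathbb P(B')^{1/2}+2^{-n}\big)\le C\Lambda^{-2k}e^{-c/\varepsilon^2}.
$$

By (4), applied to real and imaginary parts,

$$
E[\bar\Gamma_{k-1}e^{-z\widetilde F}]=E[\bar\Gamma_{k-1}]\Phi(z)-zE[(\bar\Gamma_k+\bar\Xi_k)e^{-z\widetilde F}].
$$

We may iterate indefinitely, because $|z|^k\|\bar\Gamma_k\|_2\le2^{-k}$. The result is

$$
-\Phi'(z)=J'(z)\Phi(z)+\sum_{k\ge0}(-z)^kE[\bar\Xi_ke^{-z\widetilde F}].
$$

Since $|\widetilde F|\le2$, we obtain $|(e^J\Phi)'(z)|\le Ce^{4|z|-c/\varepsilon^2}$. Also $(e^J\Phi)(0)=1$.

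By (10) and Jensen's inequality, $E[e^{t|F|}]\le e^{M^2t}$ for $0\le t\le1/(M\varepsilon^2)$. Use this bound and the Cauchy–Schwarz inequality on $B'$, and use (28) outside $B'$. For $|z|\le1/(2M\varepsilon^2)$, we get $|E[e^{-zF}]-\Phi(z)|\le Ce^{C|z|-c/\varepsilon^2}$. Choosing first $c_1$ and then $\varepsilon_0$ small enough, we conclude that

$$
\big|e^{J(z)}E[e^{-zF}]-1\big|\le Ce^{C|z|-c/\varepsilon^2}\le\tfrac12,\qquad|z|\le c_1\varepsilon^{-2}.
$$

On this disc, $E[e^{-zF}]$ has a holomorphic logarithm that vanishes at zero and has modulus at most $2|z|+1\le C\varepsilon^{-2}$.

If $\varepsilon>\varepsilon_0$, the same conclusion holds after decreasing $c_1$, since $|E[e^{-zF}]-1|\le e^{M^2|z|}-1\le1/2$ for $|z|\le1/(3M^2)$.

Cauchy's estimates now give $|\kappa_{k+1}(F)|/(k+1)!\le C\varepsilon^{-2}(\varepsilon^2/c_1)^{k+1}$. This is the cumulant bound, and summing the geometric tail proves (11). □

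The proof of Theorem 1 also gives an expansion whose coefficients depend on neither parameter.

**Corollary 1.** *Let $s>1$, and assume the hypotheses of Theorem 1(i) with $m=\lceil s\rceil$. Put $c_{k,i}=(-1)^kE[G_{k,i}]/(k+1)$, with $G_{k,i}$ as in (20). If $\gamma\varepsilon^2\le1$, then*

$$
\Big|V(\gamma;F)-\sum_{k+i<s}c_{k,i}(\gamma\varepsilon^2)^k\varepsilon^i\Big|\le C(\varepsilon+\gamma\varepsilon^2)^s.
$$

**Proof of Corollary 1.** By (22) and (25), $|V-\Pi|\le C(\varepsilon+\lambda)^s$. By (20), $\Pi$ is the finite sum $\sum_{k<m}\sum_ic_{k,i}\lambda^k\varepsilon^i$. Each term with $k+i\ge s$ is $O((\varepsilon+\lambda)^s)$. □

## 3. Examples

We apply the results to the three types of model that were studied numerically in [8]. When the underlying is not traded and is independent of the traded assets, $V$ is the buyer's exponential utility indifference price. None of these models is uniformly elliptic. In each of them the zero-noise path is constant, the initial price is $x>0$, and the strike is $K>0$.

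### 3.1. Indifference Pricing of a Call under the Black–Scholes Model

Let $dX=\varepsilon X\,dW$ and $f(w)=(w(T)-K)^+$. Case (c) of Remark 2 applies.

If $K=x$, then $f\in\mathcal T_T^1$, and Theorem 1 gives $|\mathcal E_m|\le C\gamma^{m-1}\varepsilon^m\min\{\gamma\varepsilon,1\}$. Moreover, $F/\varepsilon\to x\sqrt T\,Z^+$ in $L^3$, where $Z$ is standard normal, and $\kappa_3(Z^+)=(\pi+2)/(2\pi)^{3/2}$. For fixed $\gamma$, (27) yields

$$
\mathcal E_2=\frac{\pi+2}{6(2\pi)^{3/2}}\,x^3T^{3/2}\gamma^2\varepsilon^3+o(\varepsilon^3).
$$

If $K\ne x$, the payoff is affine near $\varphi$. Then $|\mathcal E_m|\le C(\gamma\varepsilon^2)^m$ for every fixed $m\ge2$, although the payoff is globally only Lipschitz. In particular, the mean-variance error is $O(\gamma^2\varepsilon^4)$.

### 3.2. Indifference Pricing of a Digital Option under the CEV Model

Let $dX=\varepsilon(X^+)^\beta dW$ with $0<\beta\le1$, and let $f(w)=1_{\{w(T)>K\}}$. If $K\ne x$, the data are analytic near $\varphi$ and $f$ is bounded, so Theorem 2 applies.

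With $p=\mathbb P(X(T)>K)$, the Laplace transform of the payoff is $1-p+pe^{-z}$. The radius of convergence of the series is therefore exactly

$$
\Big(\pi^2+\log^2\frac p{1-p}\Big)^{1/2}.
$$

For $\beta=1$ and $K\ne x$, this is asymptotic to $\log^2(K/x)/(2T\varepsilon^2)$. Thus the order $\varepsilon^{-2}$ in Theorem 2 is optimal. For $K=x$, we have $p\to1/2$ and the radius tends to $\pi$. The local assumption on $f$ therefore cannot be dropped.

### 3.3. Indifference Pricing of a Path-Dependent Claim under Stochastic Volatility

Let $dX^1=\varepsilon X^1X^2\,dW^1$ and $dX^2=\varepsilon\nu X^2(a\,dW^1+\sqrt{1-a^2}\,dW^2)$, where $|a|\le1$. Consider the knock-out Asian put

$$
f(w)=\Big(K-\frac1T\int_0^T|w^1(t)|\,dt\Big)^+1_{\{\max_tw^1(t)<H\}},\qquad x<\min\{K,H\}.
$$

The diffusion coefficient grows quadratically and the payoff is discontinuous. However, the coefficients are polynomials, and $f$ is bounded and affine near $\varphi$. Theorem 1(i) therefore applies for all $m$ and $s$, and Theorem 2 gives the geometric error bound (11).

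## 4. Conclusions

Under Taylor conditions at the zero-noise path and integrability conditions, we bounded the error of the risk-aversion expansion at every order $m\ge2$, uniformly in both parameters. For sufficiently smooth coefficients, nonvanishing noise and small $\varepsilon$, the bound is the exact worst-case order over $C^s$ payoffs. This extends the mean-variance estimate of [8] to all orders, to fractional regularity, and to degenerate path-dependent models. For locally analytic data satisfying (10), the series converges on a disc whose radius has the optimal order $\varepsilon^{-2}$. We have not tracked the dependence of the constants on the horizon and the dimension. That dependence, and corresponding expansions of the optimal control, are left for future work.

## Abbreviations

BMO: bounded mean oscillation. CEV: constant elasticity of variance.
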